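# Posterior Consistency and Sharp Rates for Poisson Processes under Priors with Dependent Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lévy process priors for the cumulative intensity of Poisson processes are known to be consistent when the density of small jumps behaves like $h/x$. We ask how far independence of the increments can be relaxed, for data on a bounded interval and absolutely continuous truths. Subject to uniform bounds, the jump density may depend on the whole past of the prior path. Consistency survives if $h$ is nonrandom. If $h$ is continuous in time and in the past, this is also necessary for consistency at all truths. When $h$ is nonrandom and the relative remainder is of order $x^\alpha$ and $\beta$-Hölder in the past ($0<\alpha\le1$, $0\le\beta\le1$), the posterior contracts at the rate $n^{-\min\{1/2,\,\alpha/(2-\beta)\}}$, and the Bernstein–von Mises theorem holds if $2\alpha+\beta>2$. We construct priors which show, at all strictly increasing truths at once, that neither the exponent nor the threshold can be improved.

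## 1. Introduction

The standard nonparametric priors for the cumulative intensity of a Poisson process are Lévy processes, that is, processes with independent increments. Lo (1982) used gamma processes, and Kim (1999) found the posterior for a general class containing the beta processes of Hjort (1990). Since nonparametric posteriors can be inconsistent (Diaconis and Freedman 1986), such priors need a large sample justification. Write the Lévy measure as $x^{-1}g_t(x)\,dx\,\lambda_0(t)\,dt$. Kim (2002), following the work of Kim and Lee (2001) on censored data, proved consistency under boundedness conditions when $g_t(x)$ tends uniformly to a positive limit $h(t)$ as $x\to0$.

The closest results on rates are those of Kim and Lee (2004) for censored data. When $g_t(x)-h(t)=O(x^\alpha)$, they obtain the rate $n^{-\min\{1/2,\alpha\}}$ and, for $\alpha>1/2$, the Bernstein–von Mises theorem. They also show that both are sharp. Bladt and González Cázares (2025) allow a random Lévy measure, but condition on it. All of these results rest on the conjugacy that comes from independent increments. Posteriors of Markov priors were described by Balan (2004), but we know of no published large sample theory for pure jump priors whose jump density depends on the past.

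The condition $g_t(x)\to h(t)$ still makes sense for such priors, and we determine what it then implies. Under a continuity assumption, the posterior is consistent at all absolutely continuous truths if and only if $h$ is nonrandom. For example, a beta process whose concentration parameter is $1+\varepsilon\sin\Lambda(t-)$ is inconsistent at every truth with a positive intensity, however small $\varepsilon>0$ is. This differs from the inconsistency of Dirichlet processes with a random concentration parameter (Linero 2026), which needs that parameter to be unbounded. Dependence in the remainder $g-h$ preserves consistency, but can slow the rate from $n^{-\alpha}$ to $n^{-\alpha/2}$. We find the exact exponent in terms of the smoothness of the dependence.

Section 2 introduces the model and the priors. Section 3 states the conditions and the four theorems, and Section 4 contains the proofs.

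## 2. The model and pure jump priors

Fix $\tau>0$. As in Kim (2002), a counting process on $[0,\tau]$ is a Poisson process with cumulative intensity $\Lambda$ if subtracting $\Lambda$ from it leaves a martingale. For continuous $\Lambda$ this is the usual definition. For a pure jump $\Lambda$, events occur independently at its jump times, with probabilities $\Delta\Lambda(t)$. We observe $n$ such processes $N_1,\dots,N_n$, independent given $\Lambda$. Their sum $N$ is sufficient. We put $\hat\Lambda_n=N/n$ and denote the posterior by $\Pi_n$.

Let $\mathcal A$ be the space of finite measures on $[0,\tau]$ with the weak topology. We write $A(t)=A([0,t])$, $A(t-)=A([0,t))$ and $\|A-B\|=\sup_t|A(t)-B(t)|$. Weak convergence to an atomless limit is equivalent to convergence in $\|\cdot\|$.

A priori, $\Lambda$ starts at $0$ and is the sum of its jumps, which lie in $(0,1)$. We assume that its jump measure has, in the right continuous filtration generated by $\Lambda$, the compensator

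$$\nu(dt,dx)=\frac1x\,g_t(x;\Lambda)\,dx\,\lambda_0(t)\,dt. \tag{1}$$

Here $\lambda_0$ is nonrandom, bounded and positive. The function $g_t(x;A)\ge0$ is jointly measurable and depends on $A\in\mathcal A$ only through its restriction to $[0,t)$. The Lévy priors are those for which $g$ does not depend on $A$.

We do not need (1) to determine the prior uniquely. A prior satisfying (1) exists, for example, if

$$\int_0^1|g_t(x;A)-g_t(x;B)|\,dx\le C\|A-B\| \tag{2}$$

and $\int_0^1g_t(x;A)\,dx$ is bounded. To see this, take a Poisson random measure $\xi$ with intensity $\lambda_0(s)ds\,x^{-1}dx\,dv$, $v>0$, and solve
$$\Lambda(t)=\int_{\{s\le t\}}x\,1\{v\le g_s(x;\Lambda)\}\,d\xi$$
by Picard iteration in $L^1$.

**Remark.** The true cumulative intensity $\Lambda^*$ is assumed absolutely continuous throughout, and we put $m=\Lambda^*(\tau)$. By Lemma 2 below, all versions of the posterior then agree almost surely. Kim (2002) also covers singular continuous truths, using the explicit version available for Lévy priors.

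## 3. Main results

The posterior is *consistent* at $\Lambda^*$ if, with probability 1, $\Pi_n(\|\Lambda-\Lambda^*\|>\varepsilon)\to0$ for all $\varepsilon>0$. We use the following conditions.

**(P1)** $\sup_{t,A}\int_0^1g_t(x;A)\,dx<\infty$.

**(P2)** There is a function $h(t;A)$, bounded away from $0$ and $\infty$, such that $\sup_{t,A}|g_t(x;A)-h(t;A)|\to0$ as $x\to0$.

**(P3)** $h(t_j;A_j)\to h(t;A)$ whenever $t_j\to t$, $A_j\to A$ weakly and $A(\{t\})=0$.

The priors of Kim (2002) satisfy (P1) by normalization, and (P2) is his condition (C2). A discontinuous nonrandom factor of $h$ can be moved into $\lambda_0$.

Let $\mathcal S$ be the set of cumulative intensities with a continuous positive derivative. A *ball* is a set $\{A\in\mathcal S:\sup_t|A'(t)-A_0'(t)|<r\}$ with $A_0\in\mathcal S$ and $0<r\le\infty$. We give $\mathcal S$ the corresponding topology.

**Theorem 1.** *Assume (P1) and (P2).*

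*(i) If $h(t;A)$ does not depend on $A$, the posterior is consistent at every absolutely continuous $\Lambda^*$.*

*(ii) Assume also (P3). If the truths at which the posterior is consistent are dense in a ball $\mathcal B$, then $h(t;\cdot)$ is constant on $\mathcal B$ for each $t$. If they are dense in $\mathcal S$, then $h(t;\cdot)$ is constant on $\mathcal A$ for each $t$.*

The reason is that each observed event multiplies the posterior weight of a path by a value of $h$. There are about $nm$ such factors, so they compete with the likelihood. Condition (P3) cannot be dropped from (ii). A mixture of two beta processes with the same mean and different constant concentrations is consistent. It has the form (1) with a random $h$, since the concentration can be read from any initial piece of the path.

For a beta process with state dependent concentration, the wrong limit can be computed.

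**Theorem 2.** *Let $c$ be a Lipschitz function on $[0,\infty)$, bounded away from $0$ and $\infty$, and let*
$$g_t(x;A)=c(A(t-))\,(1-x)^{c(A(t-))-1}.$$
*Let $\Lambda^*$ be absolutely continuous and strictly increasing. Put $\Phi(y)=\int_0^yc$, let $\mathcal Y$ be the set of maximizers of $m\log\Phi(y)-y$ over $y>0$, and define*
$$A_y(t)=\Phi^{-1}\big(\Phi(y)\Lambda^*(t)/m\big).$$
*Then, with probability 1, $\Pi_n(\min_{y\in\mathcal Y}\|\Lambda-A_y\|>\varepsilon)\to0$ for all $\varepsilon>0$. In particular, the posterior is inconsistent whenever $c$ is not constant on $[0,m]$.*

All these priors have mean $\int_0^t\lambda_0$. If $c(y)=e^{-\min(y,M)}$ and $\log(1+m)\le M$, the posterior converges to $-\log\{1-\Lambda^*(t)/(1+m)\}$. It thus estimates $m$ by $\log(1+m)$.

We now turn to rates when $h$ is nonrandom. Let $0<\alpha\le1$ and $0\le\beta\le1$.

**(P4)** There are a function $h(t)$, bounded away from $0$ and $\infty$, and an integrable function $\rho$ on $(0,1)$, bounded near $0$, such that for all $t,x,A,B$,
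$$|g_t(x;A)-h(t)|\le\rho(x)x^\alpha,\qquad |g_t(x;A)-g_t(x;B)|\le\rho(x)x^\alpha\|A-B\|^\beta .$$

This implies (P1) and (P2). For $\beta=0$ it requires no continuity in $A$. We say that the *Bernstein–von Mises theorem* holds if, with probability 1, the posterior law of $\sqrt n(\Lambda-\hat\Lambda_n)$ converges weakly to that of $W\circ\Lambda^*$. Here $W$ is a standard Brownian motion, and $D[0,\tau]$ carries the uniform metric and the ball $\sigma$-field.

**Theorem 3.** *Assume (P4), let $\Lambda^*$ be absolutely continuous, and put $\varepsilon_n=n^{-\min\{1/2,\,\alpha/(2-\beta)\}}$. Then $\Pi_n(\|\Lambda-\Lambda^*\|>M_n\varepsilon_n)\to0$ in probability whenever $M_n\to\infty$. If $2\alpha+\beta>2$, the Bernstein–von Mises theorem holds.*

A Lévy prior satisfies the second inequality of (P4) with $\beta=1$, which gives the exponent and the threshold of Kim and Lee (2004). The next construction shows that the loss for $\beta<1$ is real.

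Fix $0<\gamma\le1/2$. Put $t_0=\tau/2$ and, for $j\ge3$, $n_j=j!$ and $d_j=n_j^{-\gamma}$. Define
$$\psi(x,y)=\sum_{j\ge3}d_j^2\Big[1\{1<n_jx\le2\}\cos(y/d_j)+1\{2<n_jx\le3\}\sin(y/d_j)\Big],$$
and take $\lambda_0=1$ and
$$g_t(x;A)=1+1\{t>t_0\}\,\psi(x,A(t_0)). \tag{3}$$
This prior is a beta process up to $t_0$. Afterwards it has independent increments given $\Lambda(t_0)$.

**Theorem 4.** *The prior (3) satisfies (P4) for every $\beta\in[0,1]$, with $\alpha=\gamma(2-\beta)$. Let $\Lambda^*$ be any absolutely continuous truth with $0<\Lambda^*(t_0)<\Lambda^*(\tau)$.*

*(i) If $\gamma<1/2$, there are $\delta>0$ and a nonrandom subsequence along which $\Pi_n(\|\Lambda-\Lambda^*\|\le\delta n^{-\gamma})\to0$ with probability 1.*

*(ii) If $\gamma=1/2$, the Bernstein–von Mises theorem fails, even in probability.*

Hence (P4) guarantees no rate faster than $\varepsilon_n$, and it guarantees the Bernstein–von Mises theorem exactly when $2\alpha+\beta>2$.

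## 4. Proofs of Theorems 1–4

Conditions (P1) and (P2) are in force throughout. The letters $C$ and $c_1$ denote positive constants that may change from line to line. For real $z$ and a bounded function $f$ on $[0,\tau]$, define
$$K_n(t,z;A)=n\int_0^1e^{nzx}(1-x)^{n-1}g_t(x;A)\,dx,\qquad k_n(t;A)=K_n(t,0;A),$$
$$V_n(A)=\int_0^\tau\!\!\int_0^1\frac{1-(1-x)^n}{x}\,g_t(x;A)\,dx\,\lambda_0(t)\,dt,$$
$$v_n(f;A)=\int_0^\tau\!\!\int_0^1\frac{e^{nf(t)x}-1}{x}\,(1-x)^n g_t(x;A)\,dx\,\lambda_0(t)\,dt.$$
Put $\kappa_n=\log(K_n/k_n)$, $\ell=\log h$, $X=\Lambda-\hat\Lambda_n$ and
$$H_n(A)=\int_0^\tau\log k_n(t;A)\,dN(t)-V_n(A).$$
For given data, $H_n$ is bounded on $\mathcal A$. We can therefore define a probability measure $Q_n$, with expectation $E_n$, by
$$\Pi_n(dA)\propto e^{H_n(A)}\,Q_n(dA). \tag{4}$$
We shall show that $Q_n$ behaves like the posterior of a beta process, so that the effect of the dependence is carried by $H_n$.

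The strong law and Doob's inequality give
$$\|\hat\Lambda_n-\Lambda^*\|\to0\ \text{ with probability 1},\qquad E\|\hat\Lambda_n-\Lambda^*\|^2\le4m/n. \tag{5}$$

**Lemma 1.** *Let $z_0\le0\le z_1<1$. There are constants $\eta_n\to0$ such that, for large $n$, all $t$ and $A$, all $z\in[z_0,z_1]$ and all $f$ with values in $[z_0,z_1]$,*
$$|\log k_n(t;A)-\ell(t;A)|\le\eta_n,\qquad|\kappa_n(t,z;A)+\log(1-z)|\le\eta_n|z|,$$
$$|v_n(f;A)|\le C\sup|f|,\qquad0\le V_n(A)\le C\log n.$$
*Under (P4), one can take $\eta_n=Cn^{-\alpha}$.*

**Proof.** Let $\omega(x)$ be the supremum of $|g_t(x';A)-h(t;A)|$ over $t$, $A$ and $x'\le x$. Choose $x_0\le1/2$ with $\omega(x_0)<\infty$. Under (P4), choose it also so that $\rho$ is bounded on $(0,x_0]$. Put $q=(1-z_1)/2$ and let $n\ge1/q$. For $i=0,1$, we compare
$$\partial_z^iK_n=\int_0^ny^ie^{zy}(1-y/n)^{n-1}g_t(y/n;A)\,dy\quad\text{with}\quad\frac{h}{(1-z)^{i+1}}=h\int_0^\infty y^ie^{zy}e^{-y}\,dy.$$
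Since $e^{zy}(1-y/n)^{n-1}\le e^{-qy}$, (P1) shows that the range $y>nx_0$ contributes $O(n^2e^{-qnx_0})$ to both integrals. For $y\le nx_0$ we have $|(n-1)\log(1-y/n)+y|\le(y+y^2)/n$. The difference on this range is therefore at most
$$\int_0^{nx_0}y^ie^{-qy}\{\omega(y/n)+C(y+y^2)/n\}\,dy.$$
This tends to $0$ by dominated convergence, and it is $O(n^{-\alpha})$ under (P4). The first bound follows. So does $|\partial_z\kappa_n-(1-z)^{-1}|\le\eta_n$, and integration from $0$ to $z$ gives the second.

Since $|e^{nzx}-1|\le n|z|xe^{nz^+x}$, the inner integral in $v_n$ is at most $|f(t)|K_n(t,f(t)^+;A)\le C|f(t)|$ in absolute value. Finally, $\{1-(1-x)^n\}/x\le\min(n,1/x)$ gives the bound on $V_n$. □

The next lemma replaces conjugacy. It uses the reference probability method of point process filtering (Brémaud 1981).

**Lemma 2.** *The true law of $N$ is absolutely continuous with respect to its marginal law in the Bayesian model. Let $f$ be bounded and predictable for the filtration generated by $(\Lambda,N)$. Then, with probability 1 under $\Lambda^*$,*
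$$E_n\exp\Big\{n\int f\,d\Lambda-\int\kappa_n(t,f(t);\Lambda)\,dN(t)-v_n(f;\Lambda)\Big\}=1. \tag{6}$$

**Proof.** Let $P$ be the joint law of $(\Lambda,N)$ in the Bayesian model. Mark each jump $(t,x)$ of $\Lambda$ by $j=\Delta N(t)$. Given $\Lambda$, the marks are independent binomial variables. Hence the marked jump measure $\tilde\mu$ has compensator
$$\tilde\nu(dt,dx,\{j\})=\binom nj x^j(1-x)^{n-j}\,\nu(dt,dx).$$
Define the predictable function
$$Y(t,x,0)=e^{nf(t)x},\qquad Y(t,x,1)=\frac{e^{nf(t)x}}{K_n(t,f(t);\Lambda)},\qquad Y(t,x,j)=0\quad(j\ge2).$$
By (P1), the integral of $|Y-1|\,\tilde\nu$ over $x$ and $j$ is at most $C_n\,dt$, where $C_n$ is nonrandom. Let $Z^f$ solve $dZ=Z_-\int(Y-1)\,d(\tilde\mu-\tilde\nu)$ with $Z_0=1$. It is a nonnegative local martingale, so $EZ^f_{t-}\le1$. Its expected total variation is then at most $2C_n\tau$, and so it is a martingale.

Let $G$ be the event that $N$ has only unit jumps. Since $\int(Y-1)\,d\tilde\nu=v_n+\int_0^\tau\lambda_0-V_n$, the exponential formula gives
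$$Z^f_\tau=1_G\exp\Big\{n\int f\,d\Lambda-\int\log K_n(t,f(t);\Lambda)\,dN-v_n(f;\Lambda)+V_n(\Lambda)-\int_0^\tau\lambda_0\Big\}.$$

By Girsanov's theorem (Jacod and Shiryaev 1987, Theorem III.3.17), $\tilde\mu$ has compensator $Y\tilde\nu$ under $Z^f_\tau\,dP$. Under this law $N$ has unit jumps and the nonrandom intensity $\lambda_0$. It is therefore a Poisson process with that intensity (ibid., Theorem II.4.5), whatever $f$ is. Consequently,
$$E(Z^f_\tau\mid N)=E(Z^0_\tau\mid N)\qquad P\text{-almost surely}.$$
This Poisson law is absolutely continuous with respect to the marginal law of $N$. It dominates the true law because $\lambda_0>0$, which proves the first assertion. On $G$, $Z^0_\tau$ is a constant multiple of $e^{-H_n(\Lambda)}$. So the last display says that $E_n(Z^f_\tau/Z^0_\tau)=1$, which is (6). □

The null set in Lemma 2 may depend on $f$. For each $n$ we shall use only countably many $f$.

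**Lemma 3.** *Take $\eta_n$ from Lemma 1 for $[-1/2,1/2]$, and fix $0\le s<t\le\tau$. With probability 1, for large $n$, all $r>0$ and all $0<z\le1/2$,*
$$Q_n\Big(\sup_{s\le u\le t}|X(u)-X(s)|>r\Big)\le C\exp\big\{-nzr+(z^2+\eta_nz)(N(t)-N(s))\big\}, \tag{7}$$
*where $C$ does not depend on $s,t$. In particular, with probability 1, for large $n$,*
$$Q_n(\|X\|>r)\le Ce^{-c_1nr^2}\qquad\text{if }4(m+1)\eta_n\le r\le1. \tag{8}$$

**Proof.** It suffices to consider rational $r$ and $z$. For either sign, let $\sigma$ be the infimum of those $u\in[s,t]$ with $\pm(X(u)-X(s))>r$, and let $\sigma=t$ if there are none. Apply (6) to $f=\pm z1_{(s,\sigma]}$. By Lemma 1, $\kappa_n(u,\pm z;A)\le\pm z+z^2+\eta_nz$. The exponent in (6) is therefore at least
$$\pm nz(X(\sigma)-X(s))-(z^2+\eta_nz)(N(t)-N(s))-C.$$
If the level $r$ is exceeded, the first term is at least $nzr$, by right continuity. Markov's inequality gives (7). For (8), take $z=r/\{4(m+1)\}$ and note that $N(\tau)\le n(m+1)$ for large $n$. □

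**Lemma 4.** *Suppose (P4) holds with $\alpha>1/2$. Then, with probability 1, the law of $\sqrt nX$ under $Q_n$ converges weakly to that of $W\circ\Lambda^*$.*

**Proof.** Let $\varphi$ be a step function with rational values and with break points in $\tau\mathbb Q$. Apply (6) to $f=\varphi/\sqrt n$. Since $\sqrt n\,\eta_n\to0$, Lemma 1 and (5) give, uniformly in $A$,
$$\int\kappa_n(t,f(t);A)\,dN+v_n(f;A)=\sqrt n\int\varphi\,d\hat\Lambda_n+\frac12\int\varphi^2d\Lambda^*+o(1).$$
Hence $E_n\exp(\sqrt n\int\varphi\,dX)\to\exp(\frac12\int\varphi^2d\Lambda^*)$. By convexity this extends to real values of $\varphi$. The finite dimensional distributions thus converge on a dense set of times that includes $\tau$.

Using such times, divide $[0,\tau]$ into $k$ intervals of $\Lambda^*$-measure at most $(m+1)/k$. Apply (7) on each, with $r=\delta/\sqrt n$ and $z=\sqrt{k/n}$. The $Q_n$-probability that $\sqrt nX$ moves more than $\delta$ from its initial value in one of these intervals has upper limit at most $Ck\exp(-\delta\sqrt k+m+1)$. This tends to $0$ as $k\to\infty$, which gives convergence in the uniform metric. □

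For $A,B\in\mathcal A$, let $w$ be the density of the absolutely continuous part of $A$ with respect to $B$. Put
$$I(B,A)=A(\tau)-B(\tau)-\int\log w\,dB,\qquad J(A)=I(\Lambda^*,A)-\int\ell(t;A)\,d\Lambda^*(t).$$
Reversed entropies such as $I$ are known from large deviations of gamma processes and Dirichlet posteriors (Lynch and Sethuraman 1987, Ganesh and O'Connell 2000).

**Lemma 5.** *Suppose (P3) holds and $\Lambda^*$ is strictly increasing. The minimizers of $J$ form a nonempty compact subset of $\mathcal A$. With probability 1, $\Pi_n(U)\to1$ for every open set $U$ containing them.*

**Proof.** By Lemmas 1 and 2 and (5), with probability 1,
$$\frac1n\log E_n\exp\Big(n\int f\,d\Lambda\Big)\to L(f):=-\int\log(1-f)\,d\Lambda^* \tag{9}$$
for a countable dense set of continuous $f<1$. By monotonicity, (9) then holds for all continuous $f<1$. We first deduce that $Q_n$ satisfies the large deviation principle with speed $n$ and rate function $I(\Lambda^*,\cdot)$.

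The Donsker–Varadhan formula (Dembo and Zeitouni 1998, Lemma 6.2.13), written for finite measures, reads
$$I(\Lambda^*,A)=\sup\Big\{\int f\,dA-L(f):f<1\text{ continuous}\Big\}.$$
Chebyshev's inequality and (9) therefore give the upper bound for compact sets. The sets $\{A:A(\tau)\le M\}$ are compact. So the choice $f=1/2$ gives both exponential tightness and compactness of the level sets, and the upper bound extends to closed sets.

For the lower bound, first let $dA_f=d\Lambda^*/(1-f)$, and let $Q_n^f$ be $Q_n$ tilted by $\exp(n\int f\,d\Lambda)$. For continuous $\varphi$, the derivative of $\theta\mapsto L(f+\theta\varphi)$ at $0$ is $\int\varphi\,dA_f$. Chernoff's bound and (9) show that $Q_n^f(U)\to1$ for every neighborhood $U$ of $A_f$. Shrinking $U$ and undoing the tilt, we get
$$\liminf\frac1n\log Q_n(U)\ge L(f)-\int f\,dA_f=-I(\Lambda^*,A_f).$$
Now let $I(\Lambda^*,A)<\infty$. Partition $[0,\tau]$ into short intervals $T$, and on each replace $A$ by $\{A(T)/\Lambda^*(T)\}\Lambda^*$. The ratios are positive and finite. By Jensen's inequality, the replacement does not increase $I(\Lambda^*,\cdot)$. Approximate the resulting step density by continuous densities with the same bounds. This produces $A_{f_j}\to A$ with $\limsup I(\Lambda^*,A_{f_j})\le I(\Lambda^*,A)$, and the lower bound follows.

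It remains to pass from $Q_n$ to $\Pi_n$. Put $F(A)=\int\ell(t;A)\,d\Lambda^*$. The atoms of any $A$ form a $\Lambda^*$-null set, so $F$ is bounded and continuous by (P3). By Lemma 1,
$$H_n(A)/n=\int\ell(t;A)\,d\hat\Lambda_n+o(1)$$
uniformly in $A$. If $A_n\to A$ along any subsequence, then (P3), (5) and the extended continuous mapping theorem (Billingsley 1968, Theorem 5.5) give $H_n(A_n)/n\to F(A)$ along it. Thus $H_n/n$ is uniformly bounded and tends to $F$ uniformly on compact sets. By exponential tightness, replacing $H_n$ by $nF$ in (4) does not alter the large deviation bounds. Tilting by $e^{nF}$, for bounded continuous $F$, subtracts $F$ from the rate function up to a constant (den Hollander 2000, Theorem III.17). So $\Pi_n$ satisfies the large deviation principle with rate function $J-\min J$, whose level sets are compact. □

**Proof of Theorem 1.** (i) If $h$ does not depend on $A$, Lemma 1 gives $\sup H_n-\inf H_n=o(n)$ with probability 1. By (4) and (8), for $0<r\le1$,
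$$\Pi_n(\|X\|>r)\le Ce^{o(n)-c_1nr^2}\to0.$$
Now apply (5).

(ii) Put $\Psi(A)=\int\ell(t;A)\,dA(t)$. If the posterior is consistent at $\Lambda^*=B\in\mathcal S$, then $B$ minimizes $J$ by Lemma 5. That is,
$$\int\ell(t;A)\,dB-I(B,A)\le\Psi(B)\qquad\text{for all }A\in\mathcal S. \tag{10}$$
By (P3), $\ell$ is continuous on $[0,\tau]\times\mathcal S$. For $A,B\in\mathcal S$ with derivatives $a,b$, we have
$$0\le I(B,A)=\int\Big(a-b+b\log\frac ba\Big)dt\le\int\frac{(a-b)^2}{a}\,dt. \tag{11}$$
Both sides of (10) are continuous in $B$, so (10) holds for all $B\in\mathcal B$.

Inequality (10) describes a proper scoring rule, and we use the idea that such rules are gradients (Savage 1971). Applying it in both orders gives, for $A,B\in\mathcal B$,
$$\int\ell(t;A)\,d(B-A)-I(B,A)\le\Psi(B)-\Psi(A)\le\int\ell(t;B)\,d(B-A)+I(A,B).$$
By (11), for every signed measure $D$ with a continuous density,
$$\frac{d}{d\varepsilon}\Psi(A+\varepsilon D)\Big|_{\varepsilon=0}=\int\ell(t;A)\,dD(t),\qquad A\in\mathcal B. \tag{12}$$

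We show that a gradient which depends only on the past is constant. Let $A,B\in\mathcal B$ have the same derivative on $[s,\tau]$, where $s<\tau$. Let the density of $D$ vanish on $[0,s]$. For small $\varepsilon$, (12) gives
$$\Psi(B+\varepsilon D)-\Psi(A+\varepsilon D)=\int_0^1\!\!\int_0^s\ell\big(t;A+\theta(B-A)+\varepsilon D\big)\,d(B-A)(t)\,d\theta.$$
The right side does not depend on $\varepsilon$, because $\ell(t;\cdot)$ involves only the restriction to $[0,t)$. Differentiating at $\varepsilon=0$ gives $\int\{\ell(t;B)-\ell(t;A)\}\,dD=0$. Since $D$ is arbitrary,
$$\ell(t;B)=\ell(t;A)\qquad(s\le t\le\tau). \tag{13}$$

Now take any $A,B\in\mathcal B$ and $t>0$; the case $t=0$ is trivial. Choose continuous $\chi_j$ with values in $[0,1]$, equal to $1$ on $[0,t-2/j]$ and to $0$ on $[t-1/j,\tau]$. The measure $B_j$ with density $a+\chi_j(b-a)$ lies in $\mathcal B$, and $\ell(t;B_j)=\ell(t;A)$ by (13). The $B_j$ converge to an atomless measure that agrees with $B$ on $[0,t)$. So (P3) gives $\ell(t;B)=\ell(t;A)$.

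Finally, let $\mathcal B=\mathcal S$. The restriction of any $A\in\mathcal A$ to $[0,t)$ has no atom at $t$ and is a weak limit of members of $\mathcal S$. By (P3), $h(t;\cdot)$ is constant on $\mathcal A$. □

**Proof of Theorem 2.** We have $\int_0^1|\partial_c\{c(1-x)^{c-1}\}|\,dx\le2/c$, so (2) holds and the prior exists. Conditions (P1)–(P3) hold with $h(t;A)=c(A(t-))$.

Let $J(A)<\infty$ and $y=A(\tau)$, and let $A=w\Lambda^*+A^\perp$ be the Lebesgue decomposition. The chain rule for $\Phi\circ A$ gives
$$\int c(A(t-))\,w(t)\,d\Lambda^*(t)\le\Phi(y),$$
with equality only if $A^\perp=0$. By Jensen's inequality,
$$J(A)=y-m-\int\log\{c(A(t-))w(t)\}\,d\Lambda^*\ge y-m-m\log\{\Phi(y)/m\}.$$
Equality holds exactly when $A^\perp=0$ and $c(A(t-))w(t)=\Phi(y)/m$ for $\Lambda^*$-almost all $t$, that is, when $A=A_y$. The minimizers of $J$ are therefore the $A_y$ with $y\in\mathcal Y$. They are continuous, so every uniform neighborhood of one of them contains a weak neighborhood. Lemma 5 gives the first assertion. For the second, note that $A_y=\Lambda^*$ forces $\Phi$ to be linear on $[0,m]$. □

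**Proof of Theorem 3.** Put $\Delta=\min(\|A-B\|,1)^\beta$. By (P4), $|g_t(x;A)-g_t(x;B)|\le2\rho(x)x^\alpha\Delta$. Hence
$$|k_n(t;A)-k_n(t;B)|\le Cn^{-\alpha}\Delta,\qquad|V_n(A)-V_n(B)|\le C\Delta.$$
Let $\bar H_n=H_n(\Lambda)-H_n(\hat\Lambda_n)$. With probability 1, for large $n$,
$$|\bar H_n|\le Cn^{1-\alpha}\min(\|X\|,1)^\beta. \tag{14}$$

Put $R=\|X\|/\varepsilon_n$ and $a_n=n\varepsilon_n^2$, so that $1\le a_n=o(n)$. Since $\varepsilon_n^{2-\beta}\ge n^{-\alpha}$, (14) gives $|\bar H_n|\le Ca_n(1+R)$. Also $\eta_n=O(\varepsilon_n)$. By (8), there is a constant $j_0$ such that $Q_n(R\le j_0)\ge1/2$ and
$$Q_n(R>j)\le Ce^{-c_1a_nj^2}\qquad(j_0\le j\le1/\varepsilon_n).$$
In particular, $E_ne^{\bar H_n}\ge e^{-Ca_n}$. Splitting into the shells $j<R\le j+1$ and the set $\|X\|>1$, we obtain for integers $M\ge j_0$
$$E_n\big(e^{|\bar H_n|};R>M\big)\le C\sum_{j\ge M}e^{a_n(Cj-c_1j^2)}+Ce^{Cn^{1-\alpha}-c_1n}. \tag{15}$$
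Dividing by $E_ne^{\bar H_n}$ shows that $\lim_{M\to\infty}\limsup_n\Pi_n(R>M)=0$ with probability 1. Together with (5), this gives the rate.

If $2\alpha+\beta>2$, then $\alpha>1/2$, $\varepsilon_n=n^{-1/2}$ and $a_n=1$. On $\{R\le M\}$, (14) gives $|\bar H_n|\le CM^\beta n^{1-\alpha-\beta/2}\to0$. With (15), this yields $E_n|e^{\bar H_n}-1|\to0$. So the total variation distance between $\Pi_n$ and $Q_n$ tends to $0$, and Lemma 4 completes the proof. □

**Proof of Theorem 4.** The intervals $(1/n_j,3/n_j]$ are disjoint, and $d_j\le x^\gamma$ on the $j$th. Hence $|\psi|\le x^{2\gamma}$, $g>0$, and
$$|\psi(x,y)-\psi(x,y')|\le\min(2x^{2\gamma},\,x^\gamma|y-y'|)\le2x^{\gamma(2-\beta)}|y-y'|^\beta. \tag{16}$$
This proves (P4) with $h=1$ and $\rho=2$. The case $\beta=0$ allows us to take $\eta_n=Cn^{-2\gamma}$.

Let $n=rn_j$ with $r\in\{1,2\}$, and put
$$\phi_r(u)=(e^{-r}-e^{-2r})(\cos u+e^{-r}\sin u).$$
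As $j\to\infty$, the masses that $n(1-x)^{n-1}dx$ gives to $(1/n_j,2/n_j]$ and $(2/n_j,3/n_j]$ tend to $e^{-r}-e^{-2r}$ and $e^{-2r}-e^{-3r}$. The terms of $\psi$ with index different from $j$ contribute to $k_n$ at most
$$n^{-2\gamma}\int_{(0,\,6/(j+1)]\,\cup\,(j,\infty)}y^{2\gamma}e^{-y/2}\,dy=o(d_j^2).$$
Thus $k_n(t;A)=1$ for $t\le t_0$, while uniformly in $t>t_0$ and $A$,
$$\log k_n(t;A)=d_j^2\{\phi_r(A(t_0)/d_j)+o(1)\}. \tag{17}$$

Put $y^*=\Lambda^*(t_0)$. Choose a subsequence of $j$ along which $y^*/d_j$ converges modulo $2\pi$, to $u^*$ say. The derivatives $\phi_1'$ and $\phi_2'$ have no common zero, so we can fix $r$ with $\phi_r'(u^*)\ne0$. From now on, $n=rn_j$ runs through this subsequence. Define
$$\phi(u)=(m-y^*)\{\phi_r(u^*+u)-\phi_r(u^*)\},\qquad U=\frac{\Lambda(t_0)-y^*}{d_j},\qquad a_n=nd_j^2.$$
The function $\phi$ is smooth and periodic, with $\phi(0)=0$ and $\phi'(0)\ne0$. By (17), and by (16) applied to $V_n$, with probability 1 and uniformly in $\Lambda$,
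$$H_n(\Lambda)-H_n(\Lambda^*)=a_n\{\phi(U)+o(1)\}+O\big(\min(1,|\Lambda(t_0)-y^*|)\big). \tag{18}$$

(i) Here $a_n\to\infty$, and $N(t_0)=ny^*+o(nd_j)$ with probability 1 by the law of the iterated logarithm. Apply (6) and Lemma 1 to $f=\zeta d_j1_{(0,t_0]}$. This gives
$$\log E_ne^{n\zeta d_j\Lambda(t_0)}=N(t_0)\{\zeta d_j+\zeta^2d_j^2/2+O(d_j^3)\}+O(d_j).$$
Hence $a_n^{-1}\log E_ne^{a_n\zeta U}\to y^*\zeta^2/2$ for rational $\zeta$, and by convexity for all $\zeta$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $U$ satisfies under $Q_n$ the large deviation principle with speed $a_n$ and rate function $u^2/(2y^*)$.

Since $\phi'(0)\ne0$, there is $u_0$ with $2b:=\phi(u_0)-u_0^2/(2y^*)>0$. Restricting $U$ to small neighborhoods of $u_0$ and using (18), we get
$$\liminf a_n^{-1}\log E_ne^{H_n(\Lambda)-H_n(\Lambda^*)}\ge2b.$$
Choose $\delta>0$ with $\phi\le b$ on $[-\delta,\delta]$. Then (4) and (18) give
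$$\Pi_n(|U|\le\delta)\le e^{-a_n(b+o(1))}\to0.$$
Since $d_j\ge n^{-\gamma}$, this proves (i).

(ii) Here $a_n=r$ and $U=(\sqrt nX(t_0)+b_n)/\sqrt r$, where $b_n=\sqrt n(\hat\Lambda_n(t_0)-y^*)$. Lemma 4 applies with $\alpha=1$ and $\beta=0$. So under $Q_n$, the law of $\sqrt nX(t_0)$ converges to the normal law $\mathcal N(0,y^*)$. The last term of (18) is bounded and tends to $0$ in $Q_n$-probability.

Let $G_b$ be the law with density proportional to
$$\exp\Big\{-\frac{u^2}{2y^*}+r\phi\Big(\frac{u+b}{\sqrt r}\Big)\Big\}.$$
The weights $\exp\{r\phi((u+b)/\sqrt r)\}$ are Lipschitz in $u$ and bounded away from $0$ and $\infty$, uniformly in $b$. By (4) and (18), the bounded Lipschitz distance between the posterior law of $\sqrt nX(t_0)$ and $G_{b_n}$ tends to $0$ with probability 1.

The distance from $G_b$ to $\mathcal N(0,y^*)$ is continuous and periodic in $b$. It is positive because $\phi$ is not constant, and so it is bounded away from $0$. Along our subsequence, the posterior law of $\sqrt nX(t_0)$ therefore stays away from $\mathcal N(0,y^*)$ with probability 1. □
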